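\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp Uniform-in-Time Convergence of\\ Online Actor-Critic Algorithms to their ODE Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online actor-critic algorithms are often studied through an ordinary differential equation (ODE) which appears when the step size $1/N$ tends to zero. For the tabular softmax algorithm, Wang and Sirignano proved that the ODE describes the iterates on bounded time intervals, and that the optimality gap of the ODE is $O(1/\log t)$. We determine the error of this approximation on arbitrarily long horizons. When optimal actions are unique, the largest distance on $[0,T]$ between the actor parameters and the ODE, truncated at one, has mean of exact order $1\wedge\sqrt{\Lambda_T/N}$. Here $\Lambda_T=\sup_{t\le T}\zeta(t)\log\log(t+e^e)$, the function $\zeta$ is the actor learning rate, and $T=\infty$ is allowed. The limit is therefore uniform in time if and only if $\zeta(t)=O(1/\log\log t)$. This holds although the parameters diverge and the critic, whose step size is constant, need not converge. We also find the exact asymptotics of the optimality gap of the ODE. The stochastic algorithm inherits them for all time, with relative error of order $N^{-1/2}$, and attains the rate $\log\log t/t$ at the critical learning rate. For the original learning rate, the value of the policy converges to its ODE limit uniformly in time even when optimal actions are not unique.
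\end{abstract}

\section{Introduction}

Actor-critic (AC) algorithms \cite{KT} learn a policy and its value function together. In the online version, both models change after every sample, and the samples come from Markov chains controlled by the current policy. A standard way to analyse such a recursion is to replace it by an ODE. Wang and Sirignano \cite{WS} did this for a tabular softmax algorithm with step sizes proportional to $1/N$. Their main result has two parts. As $N\to\infty$, the rescaled iterates converge to an ODE on each bounded interval \cite[Theorem 3.5]{WS}. As $t\to\infty$, the optimality gap of the ODE is $O(1/\log t)$ \cite[Theorem 3.6]{WS}. The limits must be taken in this order, and the first has no rate. The long-run behaviour of the algorithm for fixed $N$ is thus left open.

We study the same algorithm for a wider class of learning rates, and compare it with a single ODE trajectory on the whole half-line. We prove matching upper and lower bounds for the error of the actor as a function of $N$, the horizon and the learning rate. For the rates of \cite{WS}, the error is of order $N^{-1/2}$ on $[0,\infty)$, with Gaussian tails. We show that the bound $O(1/\log t)$ is exact for these rates, compute its constant, and transfer it to the stochastic algorithm. A larger learning rate improves it to $\log\log t/t$, which is the fastest decay compatible with a uniform ODE limit in our class.

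\subsection{Related literature}

\paragraph{Policy gradient} With exact gradients, softmax policy gradient converges globally \cite{AKLM} at a rate of exact order $1/t$ \cite{MXSS,LLW}, although the transient can be exponentially long \cite{LWCC}. For bandits, the stochastic algorithm and its diffusion version are analysed in \cite{Lat,JO}. These works address convergence and regret, and involve no critic.

\paragraph{Actor-critic} The limit theorem of \cite{WS} was extended to neural networks in \cite{LSW}, and \cite{GSS} gives expansions in $N$ around the neural limit. Both approximations concern bounded intervals. Another line of work bounds the number of samples that AC variants need to find an $\eps$-optimal policy. The order $\eps^{-3}$ is obtained in \cite{K1}, and $\eps^{-2}$, up to logarithms, in \cite{K2,HC}. These papers do not compare the iterates with the ODE limit of the algorithm.

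\paragraph{Stochastic approximation in RL} Averaging Markov noise by a Poisson equation is classical \cite{BMP}. All-time concentration near a stable equilibrium is proved in \cite{TB}. The closest results for AC are \cite{PB}, which gives an all-time bound for a projected algorithm with a strongly concave objective, and \cite{SBM}, which compares projected iterates with an ODE restarted on each block. The latter obtains a gap $O(\log k/k)$ after $k$ steps, relative to the best policy with logits in a fixed box. In these works all step sizes vanish and the iterates are studied in a bounded region. Here there is no projection, the critic step is constant, and the trajectory goes to infinity. Our threshold is related to the sufficient condition $o(1/\log k)$ on step sizes for tracking an ODE over windows of fixed length \cite{Ben}. To our knowledge, neither an infinite-horizon limit nor a matching lower bound was known for the present algorithm.

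\section{Actor-Critic Algorithms}

Consider a Markov decision process (MDP) $\mathcal M=(\mathcal X,\mathcal A,p,\mu,r,\gamma)$ with $d_X$ states, $d_A\ge2$ actions, initial law $\mu$ and discount factor $\gamma\in(0,1)$. We write $\xi=(x,a)$ for a state-action pair and $\|\cdot\|$ for the Euclidean norm. For a policy $f$, set
\[
p_f(x,y)=\sum_a f(x,a)p(y|x,a),\qquad P_f(x,a;y,b)=p(y|x,a)f(y,b).
\]
The value functions are $Q^f=(I-\gamma P_f)^{-1}r$ and $V^f(x)=\sum_af(x,a)Q^f(x,a)$, and the objective is $J(f)=\sum_x\mu(x)V^f(x)$. Their optimal values are $Q^*,V^*,J^*$. Let $\Delta(\xi)=V^*(x)-Q^*(\xi)$, and let $\cN=\{\xi:\Delta(\xi)>0\}$ be the set of suboptimal pairs.

The actor samples from the restarted kernel $\tilde p=\gamma p+(1-\gamma)\mu$. The stationary law of $\tilde p_f$ is $\nu^f=(1-\gamma)\mu(I-\gamma p_f)^{-1}\ge(1-\gamma)\mu$. The performance difference lemma \cite{KL} reads
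\begin{equation}\label{gap}
J^*-J(f)=\frac1{1-\gamma}\sum_{\xi\in\cN}\nu^f(x)f(\xi)\Delta(\xi).
\end{equation}
The stationary law of $p_f$ is denoted by $\pi^f(x)$, and $\pi^f(\xi)=\pi^f(x)f(\xi)$.

Fix $\alpha>0$, a learning rate $\zeta(t)$, an exploration rate $\eta(t)$ and deterministic initial values $\theta_0,Q_0$. Put $t_k=k/N$, $\zeta_k=\zeta(t_k)$ and
\[
f_\theta(x,a)=\frac{e^{\theta(x,a)}}{\sum_be^{\theta(x,b)}},\qquad f_k=f_{\theta_k},\qquad g_k=\frac{\eta(t_k)}{d_A}+(1-\eta(t_k))f_k .
\]
Let $\cF_k$ be the history up to and including the states $x_k,\tilde x_k$. Given $\cF_k$, draw $a_k\sim g_k(x_k,\cdot)$ and $x_{k+1}\sim p(\cdot|\xi_k)$, where $\xi_k=(x_k,a_k)$. Independently, draw $\tilde a_k\sim f_k(\tilde x_k,\cdot)$ and $\tilde x_{k+1}\sim\tilde p(\cdot|\tilde x_k,\tilde a_k)$. The algorithm of \cite{WS} is
\begin{equation}\label{alg}
\begin{aligned}
Q_{k+1}(\xi)&=Q_k(\xi)+\frac\alpha N\one_{\{\xi_k=\xi\}}\TD_k,\\
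\theta_{k+1}(\xi)&=\theta_k(\xi)+\frac{\zeta_k}N\one_{\{\tilde x_k=x\}}Q_k(x,\tilde a_k)\big[\one_{\{\tilde a_k=a\}}-f_k(\xi)\big],
\end{aligned}
\end{equation}
where $\TD_k=r(\xi_k)+\gamma\sum_bg_k(x_{k+1},b)Q_k(x_{k+1},b)-Q_k(\xi_k)$. Define
\[
A(f,Q)(\xi)=Q(\xi)-\sum_bf(x,b)Q(x,b),\qquad B(g,Q)=r+\gamma P_gQ-Q,
\]
and write $A_k=A(f_k,Q_k)$, $B_k=B(g_k,Q_k)$, $\pi_k=\pi^{g_k}$, $\nu_k=\nu^{f_k}$. The limit ODEs, started at $(Q_0,\theta_0)$, are
\begin{equation}\label{ode}
\frac{d\bar Q_t}{dt}(\xi)=\alpha\,\bar\pi_t(\xi)\bar B_t(\xi),\qquad
\frac{d\bar\theta_t}{dt}(\xi)=\zeta(t)\,\bar\nu_t(x)\bar f_t(\xi)\bar A_t(\xi),
\end{equation}
where barred quantities are computed from $(t,\bar\theta_t,\bar Q_t)$ in the same way.\footnote{We normalize the visiting measure to be a probability, since it enters as the stationary law of the actor chain. Actions at step $k$ are drawn from $g_k$ and $f_k$, as in the text of \cite{WS}; the diagrams there shift this index by one.}

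\paragraph{Challenges for mathematical analysis:} Gronwall's inequality loses a factor which grows with the horizon, and there is no equilibrium at which to linearize. The critic can make errors of order one infinitely often, so it cannot be confined to a small neighbourhood of its limit. Moreover, some states and actions are visited with frequency tending to zero. The usual $O(1/N)$ averaging error eventually exceeds these frequencies.

\paragraph{Overview of the proof:} We bound the solution of the Poisson equation relative to the stationary probability of each state. A Lyapunov function weighted by inverse frequencies then controls the time average of the critic error, at all times simultaneously. Next, we linearize the actor along the ODE trajectory. The linearization is contracting on the time scale $\log\int_0^t\zeta$, and a time-averaged bound on the critic suffices to control it. Each unit of this time scale carries a fluctuation of variance about $\zeta/N$. The largest of these fluctuations produces the iterated logarithm in both the upper and the lower bound.

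\section{Main Result}

The following assumptions are in force throughout.

\begin{assumption}\label{a1}
The rewards lie in $[0,1]$, and $\mu(x)>0$ for every $x$.
\end{assumption}

\begin{assumption}\label{a2}
The kernel $p_f$ has a single recurrent class for every policy $f$, and is irreducible when $f$ is strictly positive.
\end{assumption}

Let $\rho(t)$ be the minimum of $\pi^g(x)$ over all states $x$ and policies $g\ge\eta(t)/d_A$, and let
\[
S(t)=1+\int_0^t\zeta(s)\,ds .
\]

\begin{assumption}\label{a3}
The functions $\zeta>0$ and $\eta\in(0,1]$ are nonincreasing and $C^1$ on $[0,\infty)$. As $t\to\infty$,
\[
S(t)\to\infty,\quad \eta(t)\to0,\quad \eta'(t)=O(1/t),\quad \liminf t^{1/3}\eta(t)\rho(t)>0,\quad \limsup\frac{\zeta(t)}{\rho(t)}<c_0 .
\]
The constant $c_0>0$ depends only on $\mathcal M,\alpha,Q_0$ and is fixed in the proof of Lemma \ref{odecritic}.
\end{assumption}

\begin{remark}\label{examples}
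The hypotheses of the global convergence theorem in \cite{WS} imply Assumptions \ref{a1}--\ref{a3}. The rates used there are $\zeta(t)=(1+t)^{-1}$ and $\eta(t)=(1+\log^2(1+t))^{-1}$. One may also take $\zeta(t)=(1+t)^{-\beta}$ with $0<\beta<1$ and the same $\eta$, or
\begin{equation}\label{critical}
\zeta(t)=\big(\log\log(t+e^e)\big)^{-\beta},\qquad \eta=\zeta^{1/d_X},\qquad \beta>0 .
\end{equation}
If every $p_f$ is irreducible, a small constant $\zeta$ is allowed. See Appendix \ref{appA}.
\end{remark}

We say that (U) holds if every state has a unique optimal action. For fixed $p$ and $\gamma$ this is true for almost every $r$, because equality of the value functions of two distinct deterministic policies is a nontrivial linear condition on $r$. For $T\in(0,\infty]$, define the actor and critic errors
\[
\cD_T=\sup_{t\le T}\|\theta_{\lfloor Nt\rfloor}-\bar\theta_t\|,\qquad
\cC_T=\sup_{0<t\le T}\Big(\frac1t\int_0^t\|Q_{\lfloor Ns\rfloor}-\bar Q_s\|^2ds\Big)^{1/2},
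\]
and let
\[
\Lambda_T=\sup_{t\le T}\ \zeta(t)\log\log(t+e^e).
\]
The positive constants $c,C,N_0,T_0$ may depend on $\mathcal M,\alpha,\theta_0,Q_0,\zeta,\eta$. They do not depend on $N$, $T$ or $\eps$ unless a subscript says so. We always take $N\ge N_0$.

\begin{theorem}[Limit Equations on Every Horizon]\label{main}
Suppose that (U) holds. For all $T\in(0,\infty]$ and $\eps\in(0,1]$,
\begin{equation}\label{tail}
\PP(\cD_T+\cC_T>\eps)\le C\exp(-cN\eps^2/\Lambda_T).
\end{equation}
For all $T\in[T_0,\infty]$,
\begin{equation}\label{twosided}
c\Big(1\wedge\sqrt{\Lambda_T/N}\Big)\le\EE[1\wedge\cD_T]\le C\Big(1\wedge\sqrt{\Lambda_T/N}\Big).
\end{equation}
In particular, $\cD_\infty\to0$ in probability as $N\to\infty$ if and only if $\zeta(t)=O(1/\log\log t)$.
\end{theorem}

\begin{theorem}[Global Convergence]\label{global}
The solution of \eqref{ode} satisfies $\bar Q_t\to Q^*$ and $J(\bar f_t)\to J^*$. Under (U), $\|\bar Q_t-Q^{\bar f_t}\|=O(\eta(t))$ and
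\begin{equation}\label{exact}
\lim_{t\to\infty}S(t)\big[J^*-J(\bar f_t)\big]=\frac{d_X(d_A-1)}{d_A(1-\gamma)} .
\end{equation}
If in addition $\Lambda_\infty<\infty$, then for all $\eps\in(0,1]$ the algorithm satisfies
\begin{equation}\label{ratio}
\PP\Big(\sup_{t\ge0}\Big|\frac{J^*-J(f_{\lfloor Nt\rfloor})}{J^*-J(\bar f_t)}-1\Big|>\eps\Big)\le Ce^{-cN\eps^2}.
\end{equation}
\end{theorem}

The last result does not need (U), so it applies under exactly the hypotheses of the global convergence theorem in \cite{WS}.

\begin{theorem}[Non-unique Optimal Actions]\label{ties}
Let $\zeta(t)=(1+t)^{-1}$. For each $\eps>0$, with probability at least $1-C_\eps e^{-c_\eps N}$,
\[
\sup_{t\ge0}|J(f_{\lfloor Nt\rfloor})-J(\bar f_t)|\le\eps\qquad\text{and}\qquad\lim_{k\to\infty}J(f_k)=J^* .
\]
\end{theorem}

\begin{remark} The theorems have the following consequences and limitations.
\begin{itemize}
\item[(1)] For the rates of \cite{WS}, $\Lambda_\infty<\infty$ and $S(t)\sim\log t$. For \eqref{critical} with $\beta=1$, $\Lambda_\infty=1$ and $S(t)\sim t/\log\log t$. In the second case, under (U), a single choice of $N$ of order $\log(2/\delta)$ gives $J^*-J(f_k)\le CN\log\log(k+e^e)/k$ for all $k\ge1$, with probability at least $1-\delta$.
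\item[(2)] For an admissible constant $\zeta$, \eqref{twosided} shows that $\cD_{T_N}\to0$ in probability exactly when $\log\log(T_N+e^e)=o(N)$. The ODE then remains accurate for a time doubly exponential in $N$.
\item[(3)] Theorem \ref{main} is false without (U), and it is false if the time average in $\cC_T$ is replaced by a supremum. Examples are given in Appendix \ref{appC}.
\item[(4)] The constants depend on the transient of the ODE and can be very large. We make no claim about worst-case sample complexity.
\end{itemize}
\end{remark}

\section{Derivation of the Limit ODEs}

This section develops the averaging tools and adds a rate to the finite-horizon limit. It does not use (U). The martingale inequalities (M1)--(M3) are stated in Appendix \ref{appB}.

\subsection{A Priori Bounds}

\begin{lemma}\label{apriori}
Let $q=\max\{\|Q_0\|_\infty,(1-\gamma)^{-1}\}$ and $N\ge\alpha$. Then $\|Q_k\|_\infty\le q$ and $\|\bar Q_t\|_\infty\le q$ for all $k,t$. For every $x$, the sums $\sum_a\theta_k(x,a)$ and $\sum_a\bar\theta_t(x,a)$ are constant.
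\end{lemma}

\begin{proof}
A critic update replaces one entry by a convex combination of that entry and a number of modulus at most $1+\gamma q\le q$. By the same inequality, the critic field does not point out of the cube $\|Q\|_\infty\le q$. On this cube the field in \eqref{ode} is bounded and Lipschitz in $(Q,\theta)$, by Lemma \ref{chain}(a) below, so the solution is unique and global. Finally, the actor increments in \eqref{alg} and \eqref{ode} sum to zero over $a$.
\end{proof}

Thus $Q_k,\theta_k,f_k,g_k$ have increments $O(1/N)$, and the ODE solution is Lipschitz in $t$. It suffices to compare the two at the times $t_k$. Set
\[
D_k=\|\theta_k-\bar\theta_{t_k}\|,\qquad e_k=Q_k-\bar Q_{t_k}.
\]
By Assumption \ref{a3},
\begin{equation}\label{pimin}
\pi^g(x)\ge\pi^g(\xi)\ge c(1+t)^{-1/3}\qquad\text{whenever }g\ge\eta(t)/d_A .
\end{equation}

\subsection{Poisson Equations}

Let $Z^f=(I-p_f+\one\pi^f)^{-1}-\one\pi^f$. This matrix satisfies
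\begin{equation}\label{poisson}
(I-p_f)Z^f=I-\one\pi^f,\qquad Z^f\one=0,\qquad\pi^fZ^f=0 .
\end{equation}
Part (b) of the next lemma is a form of O'Cinneide's perturbation bound \cite{OC}. Part (c) combines time reversal with classical facts about $\operatorname{tr}Z^f$, which is Kemeny's constant \cite{KS}.

\begin{lemma}\label{chain}
\begin{itemize}
\item[(a)] The maps $f\mapsto\pi^f$ and $f\mapsto Z^f$ are bounded and Lipschitz on the set of all policies.
\item[(b)] If $f,f'>0$ and $|\log(f/f')|\le\delta$ entrywise, then $|\log(\pi^f/\pi^{f'})|\le2d_X\delta$, on states and on pairs.
\item[(c)] For all $f>0$ and all $x$, we have $\sum_y\pi^f(y)|Z^f(y,x)|\le C\pi^f(x)$.
\end{itemize}
The same statements hold for $\tilde p_f$ and $\nu^f$.
\end{lemma}

\begin{proof}
(a) With a single recurrent class, harmonic functions are constant. Hence $I-p_f+\one\mu'$ is invertible for every probability vector $\mu'$, and $\pi^f=\mu(I-p_f+\one\mu)^{-1}$. Both maps are therefore rational functions without poles on a compact convex set.

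(b) By the Markov chain tree theorem, $\pi^f(x)$ is proportional to the sum, over spanning trees directed towards $x$, of the product of their $d_X-1$ transition probabilities. Each of these probabilities changes by a factor in $[e^{-\delta},e^\delta]$.

(c) Omit $f$ from the notation. The reversed kernel $\hat p(x,y)=\pi(y)p(y,x)/\pi(x)$ satisfies \eqref{poisson} with $\hat Z(x,y)=\pi(y)Z(y,x)/\pi(x)$. For $x\ne y$ we have $((I-\hat p)\hat Z)(x,y)=-\pi(y)<0$, so $\hat Z(\cdot,y)$ attains its maximum at $y$. This maximum is nonnegative, since $\pi\hat Z=0$. The rows of $\hat Z$ sum to zero, and so
\[
\sum_y|\hat Z(x,y)|=2\sum_y\hat Z(x,y)^+\le2\operatorname{tr}\hat Z=2\operatorname{tr}Z\le C. \qedhere
\]
\end{proof}

Write $Z_k=Z^{g_k}$. The variables $X_{k+1}(x)=Z_k(x_{k+1},x)-(p_{g_k}Z_k)(x_k,x)$ are bounded martingale differences. Let $\tilde X_{k+1}(x)$ be their analogues for the actor chain. We use the decomposition of \cite{BMP,WS} in the following form.

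\begin{lemma}\label{average}
For every real sequence $F_k$ and all $n<m$,
\begin{align*}
\Big|\sum_{k=n}^{m-1}F_k\big[\one_{\{x_k=x\}}-\pi_k(x)-X_{k+1}(x)\big]\Big|\le{}&C(|F_n|+|F_{m-1}|)+\sum_{k=n+1}^{m-1}|F_k-F_{k-1}|\,|Z_k(x_k,x)|\\
&+C\sum_{k=n+1}^{m-1}|F_{k-1}|\,\|g_k-g_{k-1}\| .
\end{align*}
The analogous bound holds for the actor chain.
\end{lemma}

\begin{proof}
By \eqref{poisson}, the bracket equals $Z_k(x_k,x)-Z_k(x_{k+1},x)$. Sum by parts, write $F_kZ_k-F_{k-1}Z_{k-1}=(F_k-F_{k-1})Z_k+F_{k-1}(Z_k-Z_{k-1})$, and use Lemma \ref{chain}(a).
\end{proof}

\subsection{The Limit on Bounded Intervals}

\begin{lemma}\label{finite}
For all $T<\infty$ and $\eps>0$, we have $\PP\big(\max_{k\le NT}(D_k+\|e_k\|)>\eps\big)\le Ce^{-c_TN\eps^2}$.
\end{lemma}

\begin{proof}
Given $\cF_k$, the increments in \eqref{alg} have means $N^{-1}\one_{\{x_k=x\}}\alpha g_k(\xi)B_k(\xi)$ and $N^{-1}\one_{\{\tilde x_k=x\}}\zeta_kf_k(\xi)A_k(\xi)$. The coefficients $\alpha g_kB_k$ and $\zeta_kf_kA_k$ are bounded and have increments at most $C_T/N$. Lemma \ref{average} replaces the indicators by $\pi_k(x)$ and $\nu_k(x)$. If $\mathcal V$ is the field in \eqref{ode}, we obtain
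\[
(Q_m,\theta_m)=(Q_0,\theta_0)+\frac1N\sum_{k<m}\mathcal V(t_k,Q_k,\theta_k)+\mathsf M_m+O(C_T/N),\qquad m\le NT,
\]
where $\mathsf M$ is a martingale with increments at most $C/N$. The ODE solution satisfies the same relation without $\mathsf M$. By Gronwall's inequality, the maximum in the statement is at most $C_T(\max_{m\le NT}\|\mathsf M_m\|+1/N)$. Now apply (M1).
\end{proof}

\section{Convergence of Limit ODEs}

In the proofs of this section we omit the bars and, where possible, the time index.

\subsection{Critic convergence}

We add a multiple of the objective to the quadratic Lyapunov function used in \cite{WS}. The argument is in the spirit of the small-gain analysis in \cite{OG}.

\begin{lemma}\label{odecritic}
The value functions $V^{\bar g_t}$ and $Q^{\bar g_t}$ converge, and $\phi_t=\bar Q_t-Q^{\bar g_t}$ tends to zero.
\end{lemma}

\begin{proof}
Take $t$ so large that $\eta\le1/2$. Put $\Gamma=\sum_\xi f^2A^2$, $\Phi=\sum_\xi\pi^g\phi^2$ and $\phi^\circ=A(f,\phi)$. Then $\sum_\xi f^2(\phi^\circ)^2\le\sum_\xi f\phi^2\le2\Phi/\rho$. Differentiating the Bellman equation gives
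\[
\dot V^g=(I-\gamma p_g)^{-1}\big[(1-\eta)\psi+O(|\eta'|)\big],\qquad
\psi(x)=\sum_a\dot f\,Q^g=\zeta\nu^f(x)\sum_af^2A(A-\phi^\circ).
\]
The entries of $\nu^f$ and $\mu(I-\gamma p_g)^{-1}$ are bounded above and away from zero, and $A(A-\phi^\circ)\ge\frac12(A^2-(\phi^\circ)^2)$. Hence
\begin{equation}\label{Jdot}
\frac d{dt}J(g)\ge c\zeta\Gamma-C\frac\zeta\rho\Phi-C|\eta'|,\qquad
\|\dot V^g\|+\|\dot Q^g\|\le C\Big(\zeta\Gamma+\frac\zeta\rho\Phi+|\eta'|\Big).
\end{equation}
Next, $B=(\gamma P_g-I)\phi$ and $2\phi P_g\phi\le\phi^2+P_g(\phi^2)$ entrywise. Since $\pi^g$ is invariant for $P_g$,
\begin{equation}\label{phidot}
\frac d{dt}\frac{\|\phi\|^2}2\le-\alpha(1-\gamma)\Phi+\|\phi\|\,\|\dot Q^g\| .
\end{equation}
The function $\phi$ is bounded by Lemma \ref{apriori}. So there are constants $K_0,C_0$, depending only on $\mathcal M$ and $q$, such that
\[
\frac d{dt}\Big[K_0J(g)-\frac{\|\phi\|^2}2\Big]\ge\zeta\Gamma+\Big(\alpha(1-\gamma)-C_0\frac\zeta\rho\Big)\Phi-C_0|\eta'| .
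\]
Set $c_0=\alpha(1-\gamma)/(2C_0)$. The bracket on the left is bounded and $\int|\eta'|\le1$, so $\int^\infty(\zeta\Gamma+\Phi)\,dt<\infty$. By \eqref{Jdot}, $\dot V^g$ and $\dot Q^g$ are integrable, which proves the first claim. Finally, $\Phi\ge c(1+t)^{-1/3}\|\phi\|^2$ by \eqref{pimin}. In \eqref{phidot} the damping rate is thus not integrable, while the forcing is. Hence $\phi\to0$.
\end{proof}

\subsection{Actor convergence}

We use a change of clock together with the conservation of the sum of the logits. The latter is a familiar tool for softmax policies; see, for example, \cite{Lat}.

\begin{lemma}\label{odeactor}
We have $\bar Q_t\to Q^*$, $J(\bar f_t)\to J^*$, and $\bar\theta_t(\xi)\to-\infty$ for $\xi\in\cN$. Under (U),
\begin{equation}\label{fasym}
\lim_{t\to\infty}S(t)\,\bar\nu_t(x)\bar f_t(\xi)\Delta(\xi)=\frac1{d_A},\qquad\xi\in\cN .
\end{equation}
\end{lemma}

\begin{proof}
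Let $V^\infty,Q^\infty$ be the limits in Lemma \ref{odecritic}. Since $\eta\to0$ and $\phi\to0$, we have $A(\xi)\to Q^\infty(\xi)-V^\infty(x)$. Fix $x$ and set
\[
\Sigma_t=\sum_ae^{\theta_t(x,a)},\qquad\sigma_t=\int_0^t\frac{\zeta(s)\nu^{f_s}(x)}{\Sigma_s}\,ds .
\]
By \eqref{ode}, $\frac d{dt}e^{-\theta(\xi)}=-A(\xi)\dot\sigma$. Suppose that $\sigma$ is bounded. Then all $\theta(x,a)$ are bounded below, and therefore bounded, because their sum is constant. So $\Sigma$ is bounded and $\sigma_t\ge c(S(t)-1)$, a contradiction. Thus $\sigma_t\to\infty$, and
\[
0\le e^{-\theta_t(\xi)}/\sigma_t\longrightarrow V^\infty(x)-Q^\infty(\xi).
\]
Since $V^g(x)$ is an average of $Q^g(x,\cdot)$, it follows that $V^\infty(x)=\max_aQ^\infty(x,a)$. Also $Q^\infty(\xi)=r(\xi)+\gamma\sum_yp(y|\xi)V^\infty(y)$. These are the optimality equations, so $Q^\infty=Q^*$ and $J(f)=J(g)+O(\eta)\to J^*$. For $\xi\in\cN$ we have shown that $e^{-\theta_t(\xi)}\sim\Delta(\xi)\sigma_t\to\infty$.

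Under (U), exactly $d_A-1$ actions at $x$ are suboptimal. Conservation of the sum of the logits then gives $\Sigma_t\sim c_x\sigma_t^{d_A-1}$ for some $c_x>0$. Also $f_t$ converges to the optimal policy, so $\nu^{f_t}(x)$ has a positive limit. Consequently,
\[
\nu^{f_t}(x)S(t)\sim\int_0^t\zeta(s)\nu^{f_s}(x)\,ds=\int_0^t\Sigma_s\,d\sigma_s\sim\frac{\Sigma_t\sigma_t}{d_A}\sim\frac1{d_Af_t(\xi)\Delta(\xi)} . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{global}, except for \eqref{ratio}]
The convergence statements are in Lemma \ref{odeactor}. The limit \eqref{exact} follows from \eqref{gap} and \eqref{fasym}, since $|\cN|=d_X(d_A-1)$. By \eqref{fasym}, the Jacobian of the softmax map at $\theta_t$ is $O(1/S(t))$. Since $S(t)\ge1+t\zeta(t)$, we obtain
\begin{equation}\label{slow}
\frac{\zeta(t)}{S(t)}\le\frac C{1+t},\qquad\Big\|\frac{d\bar g_t}{dt}\Big\|\le\frac C{1+t}.
\end{equation}
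For large $t$, \eqref{phidot} and Young's inequality now give $\frac d{dt}\|\phi\|^2\le-ct^{-1/3}\|\phi\|^2+Ct^{-5/3}$. A large multiple of $t^{-4/3}$ is a supersolution, so $\|\phi\|=O(t^{-2/3})=O(\eta)$. Finally, $\|Q^g-Q^f\|\le C\eta$.
\end{proof}

\section{Uniform-in-Time Estimates}

We prove Theorem \ref{main} in the following steps:
\begin{itemize}
\item Bound the time average of the critic error while the policy varies slowly.
\item Linearize the actor along the ODE trajectory.
\item Close the two estimates with a stopping time to obtain the upper bound.
\item Show that the actor noise forces a deviation of the same size.
\end{itemize}

\subsection{Critic fluctuations}

The next lemma does not use (U). It compares the critic with a deterministic reference sequence $R_k$ satisfying $\|R_k\|_\infty\le q$. Put $h=\alpha/N$, and define the defect of the reference by
\[
\beta_k(\xi)=B(g_k,R_k)(\xi)-\frac{R_{k+1}(\xi)-R_k(\xi)}{h\,\pi_k(\xi)} .
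\]

\begin{lemma}\label{critic}
For each $L\ge1$ there are constants $T_L\ge1$ and $C_L$ with the following property. Let $n\ge NT_L$ and $N^{-1/2}\le\eps\le1$. Let $\tau\ge n$ be a stopping time such that
\[
\|g_{k+1}-g_k\|\le\frac L{N+k},\qquad\|\beta_k\|\le L\eps\qquad(n\le k<\tau).
\]
Then, with probability at least $1-C_Le^{-N\eps^2}$,
\[
\sum_{k=n}^{m-1}\|Q_k-R_k\|^2\le C_L\,m\big(\eps^2+\|Q_n-R_n\|^2\big)\qquad\text{for all integers }m\in(n,\tau].
\]
\end{lemma}

\begin{proof}
Constants may depend on $L$, and we consider $n\le k<\tau$. By \eqref{pimin} and Lemma \ref{chain}(a), both on states and on pairs,
\begin{equation}\label{inverse}
\frac1{\pi_k}\le Ct_k^{1/3},\qquad\Big|\frac1{\pi_{k+1}}-\frac1{\pi_k}\Big|\le\frac C{Nt_k^{1/3}} .
\end{equation}
The bound on $\beta_k$ gives $|R_{k+1}(\xi)-R_k(\xi)|\le Ch\pi_k(\xi)$.

\emph{Step 1: a weighted Lyapunov function.} Let $\phi_k=Q_k-R_k$ and $\chi_k(\xi)=\one_{\{\xi_k=\xi\}}/\pi_k(\xi)$. Entrywise,
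\[
\frac{\phi_{k+1}-\phi_k}{h\pi_k}=(\gamma P_{g_k}-I)\phi_k+\beta_k+(\chi_k\TD_k-B_k),\qquad
\frac{(\phi_{k+1}-\phi_k)^2}{h\pi_k}\le Ch(\chi_k+1).
\]
The row vector $u_k=\one^\top(I-\gamma P_{g_k})^{-1}$ has entries in $[1,C]$ and is Lipschitz in $g_k$. Using $2\phi P\phi\le\phi^2+P(\phi^2)$, we find
\[
2\sum_\xi u_k\phi_k\,(\gamma P_{g_k}-I)\phi_k\le-u_k(I-\gamma P_{g_k})(\phi_k^2)=-\|\phi_k\|^2 .
\]
Define $Y_k=h^{-1}\sum_\xi u_k\phi_k^2/\pi_k$. By \eqref{inverse}, the change in the weights $u_k/\pi_k$ contributes at most $Ct_k^{-1/3}\|\phi_{k+1}\|^2$ to $Y_{k+1}-Y_k$. Take $T_L$ large, and use Young's inequality and $1/N\le\eps^2$. This yields
\begin{equation}\label{lyap}
Y_{k+1}-Y_k\le-\frac12\|\phi_k\|^2+C\eps^2+\frac CN\sum_\xi\chi_k+2\sum_\xi u_k\phi_k(\chi_k\TD_k-B_k).
\end{equation}

\emph{Step 2: a martingale bound.} Let $\mathsf M$ be a martingale with $\mathsf M_n=0$ and $|\mathsf M_{k+1}-\mathsf M_k|\le Ct_k^{1/3}b_k$, where $b_k$ is $\cF_k$-measurable. Outside an event of probability $Ce^{-N\eps^2}$,
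\begin{equation}\label{selfnorm}
\mathsf M_m\le\frac14\sum_{k=n}^{m-1}b_k^2+Cm\eps^2\qquad\text{for all }m>n .
\end{equation}
Indeed, the range $2^{i-1}<t_m\le2^i$ is covered by (M1) with $\lambda=c\,2^{-2i/3}$ and $z=2^{i/3}N\eps^2$. The failure probabilities sum to at most $Ce^{-N\eps^2}$, because $N\eps^2\ge1$.

\emph{Step 3: visits to rare states.} Outside an event of probability $Ce^{-N\eps^2}$, for every $\xi=(x,a)$,
\begin{equation}\label{occupation}
\sum_{k=n}^{m-1}\Big(\chi_k(\xi)+\frac{|Z_k(x_k,x)|}{\pi_k(x)}\Big)\le Cm,\qquad n<m\le\tau .
\end{equation}
To see this, note that the summand has conditional mean $G_k(x_k)$ given $\cF_k$, where
\[
G_k(y)=\frac{\one_{\{y=x\}}+|Z_k(y,x)|}{\pi_k(x)} .
\]
Lemma \ref{chain}(c) gives $\sum_y\pi_k(y)G_k(y)\le C$. By \eqref{inverse}, $G_k\le Ct_k^{1/3}$ and $|G_{k+1}-G_k|\le C/N$. Apply Lemma \ref{average} at each state $y$ with $F_k=G_k(y)$. The sum in \eqref{occupation} is then at most $Cm$ plus a martingale with increments at most $Ct_k^{1/3}$. Use \eqref{selfnorm} with $b_k=1$.

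\emph{Step 4: the sampling error.} Given $\cF_k$, the last term of \eqref{lyap} has mean
\[
\sum_\xi F_k(\xi)\big[\one_{\{x_k=x\}}-\pi_k(x)\big],\qquad F_k(\xi)=\frac{2u_k(\xi)\phi_k(\xi)B_k(\xi)}{\pi_k(x)} .
\]
The numerator of $F_k$ is bounded and has increments $O(1/N)$. Hence $|F_k|\le Ct_k^{1/3}\|\phi_k\|$ and $|F_k-F_{k-1}|\le C/(N\pi_k(x))$. By \eqref{occupation}, the right-hand side in Lemma \ref{average} is at most $Cm/N$. So the last term of \eqref{lyap}, summed over $n\le k<m$, is at most $Cm/N$ plus a martingale with increments at most $Ct_k^{1/3}\|\phi_k\|$. Apply \eqref{selfnorm} with $b_k=\|\phi_k\|$ and sum \eqref{lyap}, using \eqref{occupation} once more. We obtain
\[
\frac14\sum_{k=n}^{m-1}\|\phi_k\|^2\le Y_n+Cm\eps^2 .
\]
Since $Y_n\le CNt_n^{1/3}\|\phi_n\|^2\le Cm\|\phi_n\|^2$, the lemma follows.
\end{proof}

\subsection{Actor fluctuations}

Assume (U) until Section \ref{sec:ties}. Put $S_k=S(t_k)$ and $\kappa_k=\zeta_k/(NS_k)$. By \eqref{slow}, $\kappa_k\le C/(N+k)$, and so $\sum_k\kappa_k^2\le C/N$.

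Let $\theta$ be within distance $2$ of $\bar\theta_t$. By \eqref{fasym}, $c/S(t)\le f_\theta(\xi)\le C/S(t)$ on $\cN$, and the Jacobian of the softmax map at $\theta$ is $O(1/S(t))$. Hence $D_k\le1$ implies
\begin{equation}\label{local}
\|f_k-\bar f_{t_k}\|\le\frac{CD_k}{S_k},\qquad\|f_{k+1}-f_k\|\le C\kappa_k,\qquad\|g_{k+1}-g_k\|\le\frac C{N+k}.
\end{equation}
Let $v_k$ be the restriction of $\theta_k-\bar\theta_{t_k}$ to $\cN$. By Lemma \ref{apriori}, the omitted coordinate at each state is minus the sum of the others, so $\|v_k\|\le D_k\le C\|v_k\|$. Define $H$ on $\mathbb R^{\cN}$ by
\[
(Hv)(x,a)=\frac1{d_A}\Big(v(x,a)+\sum_{b:(x,b)\in\cN}v(x,b)\Big).
\]
This matrix is symmetric, with eigenvalues in $[1/d_A,1]$. For $\xi\in\cN$, let
\[
U_{k+1}(\xi)=\one_{\{\tilde x_k=x\}}\Big(Q_k(x,\tilde a_k)\big[\one_{\{\tilde a_k=a\}}-f_k(\xi)\big]-f_k(\xi)A_k(\xi)\Big).
\]
Define martingales $M$ and $W$, for the noise in the actions and in the states, by
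\[
M_{k+1}-M_k=\frac{\zeta_k}NU_{k+1},\qquad(W_{k+1}-W_k)(\xi)=\frac{\zeta_k}Nf_k(\xi)A_k(\xi)\tilde X_{k+1}(x).
\]
If $D_k\le1$, then
\begin{equation}\label{noise}
\|U_{k+1}\|\le C,\qquad\EE[\|U_{k+1}\|^2|\cF_k]\le C/S_k,\qquad\|W_{k+1}-W_k\|\le C\kappa_k .
\end{equation}
Finally, write $\bar b_t=\bar\nu_t\bar f_t\bar A_t$. By Lemma \ref{odeactor}, there is a nonincreasing function $\omega(t)\to0$ such that
\[
\frac1{S(t)}+\|\bar B_t\|+\max_{\xi\in\cN}\Big|S(t)\bar b_t(\xi)+\frac1{d_A}\Big|\le\omega(t).
\]

\begin{lemma}\label{linear}
There are vectors $w_k$ with the following property. If $D_k\le1$ for $i\le k<m$ and $\sum_{k=i}^{m-1}\kappa_k\le2$, then
\begin{equation}\label{decomp}
v_m-v_i=-\sum_{k=i}^{m-1}\kappa_k(Hv_k+w_k)+(M_m-M_i)+(W_m-W_i)+O(1/N),
\end{equation}
and $\|w_k\|\le C(D_k^2+\omega(t_k)D_k+\|e_k\|)$ for these $k$.
\end{lemma}

\begin{proof}
Let $b_k=\nu_kf_kA_k$, and define $w_k$ by $S_k(b_k-\bar b_{t_k})=-(Hv_k+w_k)$ on $\cN$. Write
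\[
b_k-\bar b_{t_k}=\bar b_{t_k}\Big(\frac{f_k}{\bar f_{t_k}}-1\Big)+f_k\big(\nu_kA_k-\bar\nu_{t_k}\bar A_{t_k}\big).
\]
The policy $\bar f_{t_k}$ gives mass $1-O(1/S_k)$ to the optimal action. Expanding the softmax map therefore gives $f_k/\bar f_{t_k}-1=d_AHv_k+O(D_k^2+D_k/S_k)$ on $\cN$. By \eqref{local}, the second term above is $S_k^{-1}O(\|e_k\|+D_k/S_k)$. This proves the bound on $w_k$.

With $F_k=\zeta_kf_k(\xi)A_k(\xi)/N$, the actor update is
\[
\theta_{k+1}(\xi)-\theta_k(\xi)=\frac{\zeta_k}N\big(b_k(\xi)+U_{k+1}(\xi)\big)+F_k\big[\one_{\{\tilde x_k=x\}}-\nu_k(x)\big].
\]
We have $|F_k|\le C/N$ and $|F_k-F_{k-1}|\le C(\zeta_{k-1}-\zeta_k+\kappa_{k-1})/N$. By Lemma \ref{average} and \eqref{local}, the last term sums to $(W_m-W_i)(\xi)+O(1/N)$. Also $|\frac d{dt}\bar b_t(\xi)|\le C/S(t)$, so
\[
\Big|\bar\theta_{t_{k+1}}(\xi)-\bar\theta_{t_k}(\xi)-\frac{\zeta_k}N\bar b_{t_k}(\xi)\Big|\le\frac CN(\zeta_k-\zeta_{k+1}+\kappa_k).
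\]
These errors also sum to $O(1/N)$, and \eqref{decomp} follows.
\end{proof}

We divide time into blocks on which $S$ grows by a factor $e$. For $j\ge0$, define $s_j$ by $S(s_j)=e^j$, and let $k_j=\lceil Ns_j\rceil$, $I_j=[k_j,k_{j+1})$ and $\hat\zeta_j=\zeta(s_j)$. The function $\zeta/S$ is bounded and nonincreasing, and has integral one over $[s_j,s_{j+1}]$. Hence
\begin{equation}\label{blocks}
\frac12\le\sum_{k\in I_j}\kappa_k\le2,\qquad\text{and}\qquad\hat\zeta_{j+1}\le\zeta_k\le\hat\zeta_j\quad(k\in I_j).
\end{equation}

\begin{lemma}\label{good}
Let $K\ge1$, let $j_0$ be sufficiently large depending on $K$, and let $N^{-1/2}\le\eps\le K^{-2}$. Put $n=k_{j_0}$ and $\tau=\inf\{k\ge n:D_k>K\eps\}$. There is an event $\cG$, with $\PP(\cG^c)\le Ce^{-c_{j_0}N\eps^2}$, on which $\max_{k\le n}(D_k+\|e_k\|)\le\eps$ and, for all integers $m\in(n,\tau]$,
\begin{equation}\label{goodbounds}
\|W_m-W_n\|\le\eps,\qquad\sum_{k=n}^{m-1}\|e_k\|^2\le Cm\eps^2,\qquad
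\sum_{k=n}^{m-1}\kappa_k\Big(\frac{S_k}{S_m}\Big)^{1/d_A}(\|e_k\|+\|w_k\|)\le C\eps .
\end{equation}
The constant $C$ does not depend on $K$ or $j_0$.
\end{lemma}

\begin{proof}
The bound up to time $n$ is Lemma \ref{finite}. The bound on $W$ follows from (M1), \eqref{noise} and $\sum\kappa_k^2\le C/N$.

Choose $j_0$ with $K\omega(s_{j_0})\le1$. For $n\le k<\tau$ we then have $D_k\le1$, $D_k^2\le\eps$ and $\omega(t_k)D_k\le\eps$. We apply Lemma \ref{critic} with $R_k=\bar Q_{t_k}$, whose defect is
\[
\beta_k=\bar B_{t_k}+\gamma(P_{g_k}-P_{\bar g_{t_k}})\bar Q_{t_k}-N\int_{t_k}^{t_{k+1}}\frac{\bar\pi_s}{\pi_k}\bar B_s\,ds .
\]
Since $|\log(g_k/\bar g_{t_k})|\le2D_k$, Lemma \ref{chain}(b) gives $\bar\pi_{t_k}/\pi_k=1+O(D_k)$. By \eqref{slow} and \eqref{pimin}, $|\bar\pi_s-\bar\pi_{t_k}|/\pi_k\le C/N$ in the integral. Also $\|\bar B_s-\bar B_{t_k}\|\le C/N$. Together with \eqref{local}, these bounds give
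\[
\|\beta_k\|\le C\omega(t_k)D_k+C/N\le C\eps .
\]
So Lemma \ref{critic} applies with an $L$ independent of $K$ and $j_0$, once $s_{j_0}\ge T_L$. This proves the second bound in \eqref{goodbounds}.

By Cauchy--Schwarz and Lemma \ref{linear}, $\sum_{k=n}^{i-1}(\|e_k\|+\|w_k\|)\le Ci\eps$ for all $i\le m$. The weights $\kappa_kS_k^{1/d_A}$ are nonincreasing, and $\sum_{k<m}\kappa_kS_k^{1/d_A}\le CS_m^{1/d_A}$. Abel summation gives the third bound.
\end{proof}

From now on $M$ is stopped at $\tau$. By \eqref{noise} and \eqref{blocks}, on each block $I_j$ with $j\ge j_0$,
\begin{equation}\label{Mblock}
\|M_{k+1}-M_k\|\le C\hat\zeta_j/N,\qquad\sum_{k\in I_j}\EE\big[\|M_{k+1}-M_k\|^2|\cF_k\big]\le C\hat\zeta_j/N .
\end{equation}

\subsection{The upper bound}

\begin{proof}[Proof of \eqref{tail}]
We work in the setting of Lemma \ref{good}, with $K$ to be chosen. By \eqref{Mblock} and (M2) with $\lambda=cN\eps/\hat\zeta_j$,
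\[
\PP\Big(\max_{k_j\le m\le k_{j+1}}\|M_m-M_{k_j}\|>\eps\Big)\le C\exp(-cN\eps^2/\hat\zeta_j).
\]
If $s_j\le T$, then $e^j\le1+\zeta(0)s_j$ implies $\hat\zeta_j\log(j+e)\le C\Lambda_T$. The sum of these probabilities over such $j$ is therefore at most $C\sum_j(j+e)^{-z}$, where $z=cN\eps^2/\Lambda_T$. For $z\ge2$ this is at most $Ce^{-z}$, and for $z<2$ the bound $Ce^{-z}$ holds for any probability. Hence, outside an event of probability $C\exp(-c_{j_0}N\eps^2/\Lambda_T)$, the event $\cG$ occurs and all these block maxima are at most $\eps$. Here we used $\Lambda_T\ge\zeta(0)$.

On this event, let $n<m\le\tau\wedge NT$. Define $\Xi_k$ by
\[
v_{k+1}=(I-\kappa_kH)v_k-\kappa_kw_k+\Xi_k .
\]
By \eqref{decomp}, the partial sums of $\Xi_k$ within each block, up to time $m$, are at most $C\eps$ in norm. Put $\Psi_k=\prod_{i=k+1}^{m-1}(I-\kappa_iH)$. Since $\log(S_{i+1}/S_i)\le\kappa_i\le1$,
\[
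\|\Psi_k\|\le C(S_k/S_m)^{1/d_A},\qquad\Psi_k-\Psi_{k-1}=\kappa_kH\Psi_k .
\]
Variation of constants gives
\[
v_m=\Psi_{n-1}v_n-\sum_{k=n}^{m-1}\kappa_k\Psi_kw_k+\sum_{k=n}^{m-1}\Psi_k\Xi_k .
\]
The first two terms are $O(\eps)$ by Lemma \ref{good}. In the last sum, summation by parts and \eqref{blocks} bound the contribution of $I_j$ by $C\eps(e^j/S_m)^{1/d_A}$. Only blocks with $e^j\le S_m$ occur, so the total is $O(\eps)$.

Thus $D_m\le C_1\eps$, where $C_1$ does not depend on $K$ or $j_0$. Choose $K=C_1+1$, and then fix $j_0$. It follows that $\tau>NT$ if $T$ is finite, and $\tau=\infty$ otherwise. Lemma \ref{good} now gives $\cD_T+\cC_T\le C\eps$. For $\eps<N^{-1/2}$ the probability bound is trivial after increasing $C$. Rescaling $\eps$ by a constant proves \eqref{tail}.
\end{proof}

Integrating \eqref{tail} over $\eps\in(0,1]$ gives the upper bound in \eqref{twosided}.

\begin{proof}[Proof of \eqref{ratio}]
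By Lemma \ref{chain}(b), the logarithm of each summand in \eqref{gap} is globally Lipschitz in $\theta$. The ratio in \eqref{ratio} therefore lies between $e^{-C\cD_\infty}$ and $e^{C\cD_\infty}$. Apply \eqref{tail} with $T=\infty$.
\end{proof}

\subsection{The lower bound}

Fix $\xi=(x,a)\in\cN$. In this subsection $M,W,U$ denote the coordinates at $\xi$. By (U), the reward is not identically zero, so irreducibility gives $V^*>0$ and $Q^*>0$. On the event $\{\tilde x_k=x,\tilde a_k=a\}$ we have $U_{k+1}=\bar Q_{t_k}(\xi)+e_k(\xi)+O(f_k(\xi))$. Hence, if $D_k\le1$ and $t_k$ exceeds a fixed constant,
\begin{equation}\label{varlower}
\EE[U_{k+1}^2|\cF_k]\ge\frac{c\one_{\{\tilde x_k=x\}}-C\|e_k\|}{S_k} .
\end{equation}
The restart in $\tilde p$ also gives
\begin{equation}\label{restart}
\PP(\tilde x_k=x|\cF_{k-1})\ge(1-\gamma)\mu(x).
\end{equation}
Let $\Lambda=\Lambda_T\wedge N$. The lower bound in \eqref{twosided} says that $\EE[1\wedge\cD_T]\ge c\sqrt{\Lambda/N}$. The next two lemmas prove it for large and for bounded $\Lambda$, respectively. The first uses the blocking scheme of the classical law of the iterated logarithm.

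\begin{lemma}
There is $\Lambda_*$ such that $\PP(\cD_T>c\sqrt{\Lambda/N})\ge1/2$ whenever $\Lambda\ge\Lambda_*$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{good} with $K=1$ and a fixed $j_0$, large enough for \eqref{varlower}. Let $N^{-1/2}\le\eps\le\eps_1$, where $\eps_1$ is a small constant. Add to $\cG$ the requirement that all partial sums of $\kappa_k[\one_{\{\tilde x_k=x\}}-\PP(\tilde x_k=x|\cF_{k-1})]$ have modulus at most $\eps$. By (M1), we still have $\PP(\cG^c)\le Ce^{-cN\eps^2}$.

Call $j\ge j_0$ \emph{regular} if $k_{j+1}\le NT$ and $\hat\zeta_{j+1}\ge\hat\zeta_j/2$. Let $M^{(j)}=M_{k_{j+1}}-M_{k_j}$, and let $V^{(j)}$ be the sum of the conditional variances of the increments of $M$ on $I_j$. On $\cG\cap\{\cD_T\le\eps\}$, every regular $j$ satisfies
\begin{equation}\label{constraint}
|M^{(j)}|\le C_2\eps,\qquad V^{(j)}\ge\frac{\hat\zeta_{j+1}}N\sum_{k\in I_j}\kappa_k\big(c\one_{\{\tilde x_k=x\}}-C\|e_k\|\big)\ge\frac{c_2\hat\zeta_j}N .
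\end{equation}
The first bound follows from \eqref{decomp} and \eqref{goodbounds}. The second follows, for small $\eps_1$, from \eqref{varlower}, \eqref{restart}, \eqref{blocks} and \eqref{goodbounds}.

Choose $K_1$ with $K_1c_2/4-\zeta(0)/K_1>C_2$. Set $\lambda_j=K_1N\eps/\hat\zeta_j$ and
\[
\Omega_j=\big\{M^{(j)}\ge\lambda_jV^{(j)}/4-1/\lambda_j\big\}\in\cF_{k_{j+1}} .
\]
Since $N\eps^2\ge1$, we have $1/\lambda_j\le\zeta(0)\eps/K_1$. So $\Omega_j$ is incompatible with \eqref{constraint}. On the other hand, after decreasing $\eps_1$, \eqref{Mblock} and (M3) give $\PP(\Omega_j|\cF_{k_j})\ge\frac14\exp(-C_3N\eps^2/\hat\zeta_j)$. Conditioning successively, we obtain
\begin{equation}\label{smallball}
\PP(\cD_T\le\eps)\le Ce^{-cN\eps^2}+\exp\Big(-\frac14\sum_{j\text{ regular}}e^{-C_3N\eps^2/\hat\zeta_j}\Big).
\end{equation}

Choose a finite $t\le T$ with $\zeta(t)\ell\ge\Lambda/2$, where $\ell=\log\log(t+e^e)$. If $\Lambda_*$ is large, then so is $\ell\ge\Lambda_*/(2\zeta(0))$, and $\zeta(t)\ge1/\ell$. Since $S(t-1)\ge(t-1)/\ell$, at least $\log((t-1)/\ell)-j_0-1$ indices $j\ge j_0$ satisfy $s_{j+1}\le t-1$. At most $\log_2(\zeta(0)\ell)$ of them are not regular, because $\zeta$ is halved on each such block. This leaves at least $e^\ell/2$ regular indices, all with $\hat\zeta_j\ge\Lambda/(2\ell)$.

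Take $\eps=c_3\sqrt{\Lambda/N}$, with $c_3\le\eps_1$ and $4C_3c_3^2\le1$. This is admissible when $\Lambda_*\ge c_3^{-2}$. The right-hand side of \eqref{smallball} is then at most $Ce^{-cc_3^2\Lambda}+\exp(-e^{\ell/2}/8)$, which is below $1/2$ for large $\Lambda_*$.
\end{proof}

\begin{lemma}
There is $T_0$ such that $\PP(\cD_{T_0}\ge cN^{-1/2})\ge c$.
\end{lemma}

\begin{proof}
Let $T_1$ be a large integer, $T_0=T_1+1$ and $\delta\in(0,1]$. Use \eqref{decomp} with $i=NT_1$ and $m=i+\lfloor N\delta\rfloor$, this time stopping $M$ and $W$ when $D_k$ first exceeds one. By Lemma \ref{finite}, stopping occurs before $m$ with probability exponentially small in $N$. The same lemma shows that $\cD_{T_0}$ and $\max_{k\le m}\|e_k\|$ have $L^4$ norms at most $C_{T_1}N^{-1/2}$. Off the stopping event, the sum in \eqref{decomp} thus has $L^2$ norm at most $C_{T_1}\delta N^{-1/2}$.

Bound the variance of $M_m-M_i$ from below by \eqref{varlower} and \eqref{restart}, and that of $W_m-W_i$ from above by \eqref{noise}. Both increments are bounded, so the stopping event is negligible. The triangle inequality gives
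\[
\liminf_{N\to\infty}2\sqrt N\,\|\cD_{T_0}\|_{L^2}\ge c\sqrt\delta\,\frac{\zeta(T_1+\delta)}{\sqrt{S(T_1+\delta)}}-C\sqrt\delta\,\frac{\zeta(T_1)}{S(T_1)}-C_{T_1}\delta,
\]
where $c,C$ do not depend on $T_1$ or $\delta$. Choose $T_1$ large and then $\delta$ small, so that the right-hand side is positive. The Paley--Zygmund inequality for $\cD_{T_0}^2$, together with the $L^4$ bound, proves the lemma.
\end{proof}

This completes the proof of Theorem \ref{main}.

\subsection{Non-unique optimal actions}\label{sec:ties}

\begin{proof}[Proof of Theorem \ref{ties}]
We may assume $\cN\ne\emptyset$. Since $\zeta_k/N=1/(N+k)$, the increments of $\theta_k$ and $g_k$ are always $O(1/(N+k))$. Conservation of the sum of the logits and Jensen's inequality give $f_k(\xi)\le Ce^{\theta_k(\xi)}$, and likewise for the ODE.

Fix a small $\delta>0$, and let $N\ge\delta^{-2}$. The constants $c,C,L$ below do not depend on $\delta$. By Lemma \ref{odeactor}, there is an arbitrarily large integer $T_1$ such that $\eta(T_1)\le\delta$, $\|\bar Q_{T_1}-Q^*\|\le\delta$, and $\bar\theta_t\le\log\delta-2$ on $\cN$ for all $t\ge T_1$. Put $n=NT_1$ and
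\[
\tau=\inf\Big\{k\ge n:\max_{\xi\in\cN}\theta_k(\xi)>\log\delta\Big\}.
\]
The reference $R_k=Q^*$ has defect $\beta_k=-\gamma P_{g_k}\Delta$, so $\|\beta_k\|\le L\delta$ for $n\le k<\tau$. By Lemmas \ref{finite} and \ref{critic}, outside an event of probability $Ce^{-c_\delta N}$,
\begin{equation}\label{tiegood}
\max_{k\le n}(D_k+\|e_k\|)\le\delta,\qquad\sum_{k=n}^{m-1}\|Q_k-Q^*\|\le Cm\delta\quad(n<m\le\tau).
\end{equation}

Fix $\xi=(x,a)\in\cN$ and set $y_k=f_k(\xi)/(N+k)$. The increment of $\theta_k(\xi)$ has conditional mean $y_k\one_{\{\tilde x_k=x\}}A_k(\xi)$. For $n\le k<\tau$,
\[
A_k(\xi)\le-\Delta(\xi)+C(\delta+\|Q_k-Q^*\|).
\]
In the negative term, use $y_k\ge y_{k-1}/2$ and centre $y_{k-1}\one_{\{\tilde x_k=x\}}$ given $\cF_{k-1}$. By \eqref{restart}, for $n<m\le\tau$,
\[
\theta_m(\xi)-\theta_n(\xi)\le-c\sum_{k=n}^{m-1}y_k+C\sum_{k=n}^{m-1}y_k(\delta+\|Q_k-Q^*\|)+\mathsf M_m+\frac CN .
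\]
Here $\mathsf M$ is a martingale with $\mathsf M_n=0$, increments at most $C/N$, and conditional variances at most $Cy_k/N$. Apply (M2) with $\lambda=\delta N$ and $z=\delta^2N$. Outside an event of probability $e^{-\delta^2N}$, we get $\mathsf M_m\le C\delta\sum_{k=n}^{m-1}y_k+\delta$ for all $m$.

On each dyadic block $[2^in,2^{i+1}n)$ the parameters move by at most $C$. So $y_k$ varies by a bounded factor there, and $y_k\le1/(2^in)$. By \eqref{tiegood}, a complete block contributes to $\sum_ky_k\|Q_k-Q^*\|$ at most $C\delta$ times its sum of $y_k$. The last, incomplete block contributes at most $C\delta$. For small $\delta$ we conclude that
\begin{equation}\label{descent}
\theta_m(\xi)\le\theta_n(\xi)+C\delta-\frac c2\sum_{k=n}^{m-1}y_k,\qquad n<m\le\tau .
\end{equation}

Since $\theta_n(\xi)\le\log\delta-1$ for every $\xi\in\cN$, this forces $\tau=\infty$. By \eqref{gap}, both optimality gaps are at most $C\delta$ after time $T_1$. Before that time the two values differ by at most $C\delta$, by \eqref{tiegood}. Taking $\delta$ small in terms of $\eps$ proves the first claim; smaller values of $N$ are absorbed in $C_\eps$.

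If $\sum_ky_k=\infty$, then \eqref{descent} gives $\theta_k(\xi)\to-\infty$. Otherwise the sums of $y_k$ over the dyadic blocks tend to zero, and each is comparable to the maximum of $f_k(\xi)$ on its block. In both cases $f_k(\xi)\to0$, so $J(f_k)\to J^*$ by \eqref{gap}.
\end{proof}

\appendix

\section{Verification of Remark \ref{examples}}\label{appA}

It is assumed in \cite{WS} that the chains are irreducible under positive policies and that $\pi^f$ is globally Lipschitz in $f$. Then $\pi^f$ extends continuously to all policies, and the extension is invariant for $p_f$. Let $\mathcal R$ be a recurrent class of $p_f$. Let $f^\delta$ equal $f$ on $\mathcal R$ and $(1-\delta)f+\delta/d_A$ elsewhere. Under $f^\delta$, the class $\mathcal R$ is closed and accessible from every state, so $\pi^{f^\delta}(\mathcal R)=1$. Letting $\delta\to0$ gives $\pi^f(\mathcal R)=1$. There can thus be only one recurrent class, which is Assumption \ref{a2}.

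If $g\ge\eta/d_A$, some state has stationary mass at least $1/d_X$. Every other state is reached from it in at most $d_X-1$ transitions, each of probability at least $c\eta$. Hence $\rho\ge c\eta^{d_X-1}$. For each of the decaying schedules in Remark \ref{examples}, this gives $\zeta/\rho\to0$ and $t^{1/3}\eta\rho\to\infty$. The other conditions are immediate. If every $p_f$ is irreducible, then $\rho\ge c$ by compactness, so a small constant $\zeta$ is admissible with the exploration rate of \cite{WS}.

\section{Martingale Inequalities}\label{appB}

Let $\mathsf M$ be a real martingale with $\mathsf M_0=0$, increments $\mathsf d_k=\mathsf M_{k+1}-\mathsf M_k$ and predictable variation $\langle\mathsf M\rangle$. Let $\lambda,z>0$.
\begin{itemize}
\item[(M1)] If $|\mathsf d_k|\le b_k$, with $b_k$ measurable for $\cF_k$, then $\PP(\exists m:\mathsf M_m\ge\lambda\sum_{k<m}b_k^2+z/\lambda)\le e^{-z}$. In particular, $\sum_kb_k^2\le V$ implies $\PP(\sup_m|\mathsf M_m|>\eps)\le2e^{-\eps^2/(4V)}$.
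\item[(M2)] If $\lambda|\mathsf d_k|\le1$, then $\PP(\exists m:\mathsf M_m\ge\lambda\langle\mathsf M\rangle_m+z/\lambda)\le e^{-z}$.
\item[(M3)] If $\lambda|\mathsf d_k|\le1/2$ and $\langle\mathsf M\rangle_m\le V$ almost surely, then $\PP(\mathsf M_m\ge\lambda\langle\mathsf M\rangle_m/4-1/\lambda)\ge\frac14e^{-4\lambda^2V}$.
\end{itemize}
The first two are forms of the inequalities of Azuma and Freedman \cite{Fr}.

\begin{proof}
Let $\psi_m=\sum_{k<m}\log\EE[e^{\lambda\mathsf d_k}|\cF_k]$. Then $\mathsf L_m=e^{\lambda\mathsf M_m-\psi_m}$ is a positive martingale of mean one, so $\PP(\sup_m\mathsf L_m\ge e^z)\le e^{-z}$. Hoeffding's lemma gives $\psi_m\le\lambda^2\sum_{k<m}b_k^2$, which proves (M1).

For $|u|\le1$ we have $1+u+u^2/3\le e^u\le1+u+u^2$. Hence $\lambda^2\langle\mathsf M\rangle_m/4\le\psi_m\le\lambda^2\langle\mathsf M\rangle_m$ when $\lambda|\mathsf d_k|\le1$. The upper bound proves (M2). In (M3), $\EE\mathsf L_m^2\le\EE e^{2\lambda\mathsf M_m}\le e^{4\lambda^2V}$. By the Paley--Zygmund inequality, $\mathsf L_m\ge1/2$ with probability at least $\frac14e^{-4\lambda^2V}$. On this event, $\lambda\mathsf M_m\ge\lambda^2\langle\mathsf M\rangle_m/4-\log2$.
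\end{proof}

\section{Two Examples}\label{appC}

\paragraph{Condition (U) cannot be dropped from Theorem \ref{main}.} Take one state, two actions, $r\equiv1$, $Q_0\equiv(1-\gamma)^{-1}$ and $\zeta(t)=(1+t)^{-1/2}$, so that $\Lambda_\infty<\infty$. Then $Q_k$ and $\bar\theta_t$ are constant, and $\theta_k$ is a martingale with bounded increments. While it stays in a bounded set, its conditional variances are at least $c\zeta_k^2/N^2$. These are not summable, so $\cD_\infty=\infty$ almost surely.

\paragraph{The critic need not stay close to its limit.} Take $\mathcal X=\mathcal A=\{0,1\}$, $p\equiv1/2$ and $r(x,a)=(x+a)/2$, with the rates of \cite{WS}. By Theorem \ref{global}, $g_k$ converges to the optimal policy with probability at least $1-Ce^{-cN}$. On that event, whenever $x_{k+1}=1$,
\[
\TD_k\ge\gamma/4-2\|Q_k-Q^*\|_\infty-o(1).
\]
Arbitrarily long runs of state $1$ occur almost surely, and $Q_k$ is bounded. Hence $\limsup_k\|Q_k-Q^*\|_\infty\ge\gamma/8$ almost surely on that event, whereas $\bar Q_t\to Q^*$.

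\end{document}
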